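# Tight Sample Complexity of Centered Active Excitation in Linear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a stable linear system under centered, power-constrained excitation. First, we prove an instance-specific sample complexity lower bound with a universal constant. It removes from the bound of Ito and Proutiere both a factor that grows with the input power and the restriction to high accuracy. Next, we give an algorithm that attains this bound on a single trajectory, without state resets or tuning. Up to logarithms, its burn-in is at most $n_x(n_x+n_u)/(1-\rho)$, where $n_x$ and $n_u$ are the state and input dimensions and $\rho$ is the spectral radius. The earlier guarantee can require a burn-in exponential in $n_x$. We also show that a burn-in of order $n_x^2/(1-\rho)$ is unavoidable in the worst case, and we extend the results to the fixed-confidence setting.

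## I. Introduction

The time needed to identify a dynamical system depends on how the system is excited. We consider the linear system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0, \tag{1}$$
with state $x_t\in\mathbb R^{n_x}$, input $u_t\in\mathbb R^{n_u}$ and noise $w_t$. The matrix $B$ is known. The learner chooses inputs of power at most $\bar u$ and must estimate $A$ within $\varepsilon$ in spectral norm, with probability at least $1-\delta$.

For stable $A$, white excitation with covariance $U$ produces the stationary state covariance
$$\Sigma_A(U):=\sum_{k\ge0}A^k(I+BUB^\top)(A^k)^\top .$$
Write $\Gamma:=\Sigma_A(0)$, $\ell:=n_x+\log(1/\delta)$, $J_A(U):=\lambda_{\min}(\Sigma_A(U))$, and
$$J^*(A):=\max_{U\in\mathcal U}J_A(U),\qquad \mathcal U:=\{U\succeq0:\operatorname{tr}U\le\bar u\}. \tag{2}$$

Ito and Proutiere [1] related the sample complexity of centered excitation to the semidefinite program (SDP) (2). Their main theorem [1, Theorem 9] is an upper bound with leading term $\ell/(\varepsilon^2J^*(A))$. Three issues remain. Their lower bound is smaller than this term by the unbounded factor $1+\|B\|^2\bar u$, and it requires $\varepsilon=O(\|\Gamma\|^{-3})$. Their algorithm needs a state reset and an initial horizon that depends on $A$. Finally, their burn-in, meaning the part of the bound that does not come from $\varepsilon$, is polynomial in $\|\Gamma\|$. This norm can be exponential in $n_x$.

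We resolve these issues as follows.

- Theorem 3 gives the lower bound $c\,\ell/(\varepsilon^2J^*(A))$ for every $\varepsilon>0$, with $c$ universal.
- Theorem 6 attains this order without resets or tuning. Its burn-in is at most $n_x(n_x+n_u)/(1-\rho(A))$ up to logarithms, whatever $B$, $\bar u$ and $\|\Gamma\|$ are.
- Theorem 4 shows that a burn-in of order $n_x^2/(1-\rho(A))$ is necessary in the worst case.
- Theorem 11 gives a stopping rule whose expected stopping time satisfies the same upper bound.

Removing the resets and treating the fixed-confidence setting were both posed as open problems in [1].

*Related work:* Under passive excitation, the least-squares estimator (LSE) is analyzed in [2]–[6]. The bounds of [2] also cover marginally stable systems, at the price of a log-determinant term. Jedra and Proutiere [5] prove a dimension-dependent lower bound for small $\varepsilon$ and give a passive stopping rule. Wagenmaker and Jamieson [7] design periodic inputs, which are not centered and can outperform noise. Their lower bound does not contain the term $n_x$. Task-specific losses and finite model classes are treated in [8] and [9].

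We use several ideas from earlier work. The SDP and its use with an estimate of $A$ come from [1]. Growing epochs with a reserve of isotropic noise appear in [7]. Our analysis of the LSE follows the scheme of [4]. Bounding a frequency response through rational orthonormal bases is classical; see [10]. Estimate (5) below is a block version of the decorrelation method of [11]. The Gaussian prior on a hidden direction in Theorem 4 is modeled on lower bounds for linear bandits [12]. The two main new steps are a family of alternatives that share one dual certificate for (2), and a multiplicative perturbation bound that holds for all designs at once.

*Notation:* The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_{\rm F}$. A matrix is stable if its spectral radius $\rho(\cdot)$ is below one. The conjugate transpose of a matrix $F$ is $F^{\mathsf H}$, and its pseudoinverse is $F^\dagger$. For a function $F$ on the unit circle, $\int F$ is its mean and $\|F\|_\infty:=\max_{|z|=1}\|F(z)\|$. The letters $c,C$ denote positive universal constants that may change between occurrences.

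## II. Sample Complexity Lower Bounds under Centered Excitation

We recall the setting of [1] and then give two lower bounds, one for the leading term and one for the burn-in.

### A. Problem Setting

Let $\mathcal F_t:=\sigma(x_0,\dots,x_t,u_0,\dots,u_{t-1})$. An algorithm specifies the conditional law of $u_t$ given $\mathcal F_t$ and an $\mathcal F_t$-measurable estimate $\widehat A_t$. The noise is i.i.d. with mean zero and covariance $I$, and $w_t$ is independent of $(\mathcal F_t,u_t)$. Let $\mathcal B:=\{A':\|A'-A\|\le6\sqrt2\,\varepsilon\}$.

**Definition 1 (Local stability [1], [5]).** An algorithm is $(\varepsilon,\delta)$-locally stable in $A$ if, for some finite $\tau$,
$$\mathbb P_{A'}(\|\widehat A_t-A'\|\le\varepsilon)\ge1-\delta\qquad\text{for all }t\ge\tau,\ A'\in\mathcal B.$$
The least such $\tau$ is its sample complexity $\tau_A$. ◇

**Assumption 2 (Centered, power-constrained excitation).** For all $t\ge0$, $\mathbb E[u_t\mid\mathcal F_t]=0$ and $\mathbb E\|u_t\|^2\le\bar u$. ◇

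### B. Sample Complexity Lower Bounds

The first bound is proved in Appendix I.

**Theorem 3 (Lower bound for any $\varepsilon$).** Let $w_t\sim\mathcal N(0,I)$, let $A$ be stable, and let $\varepsilon>0$ and $\delta\in(0,1/2)$. If an algorithm is $(\varepsilon,\delta)$-locally stable in $A$ and satisfies Assumption 2 under every $A'\in\mathcal B$, then
$$\tau_A-1\ \ge\ \max\left\{n_x,\ \frac{n_x+\log(1/\delta)}{5300\,\varepsilon^2J^*(A)}\right\}. \tag{3}$$
◇

The term $n_x$ in the numerator requires control of the state covariance under alternatives $A'$. Under an alternative, an adaptive algorithm may choose quite different inputs, and [1, Theorem 5 and Corollary 7] pay the factor $1+\|B\|^2\bar u$ for this. We avoid comparing inputs. The dual of (2) supplies a quadratic storage function, and we construct alternatives that are all dissipative for it.

The second bound concerns the time needed to learn a good excitation. It is proved in Appendix II.

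**Theorem 4 (Lower bound on the burn-in).** Let $w_t\sim\mathcal N(0,I)$, $k\ge80$, $n_x=2k+1$, $n_u=2k$ and $B=[I_{2k}\ \ 0]^\top$. Fix $\rho\in[0,1)$, $\bar u\ge k^2/(1-\rho^2)$, $\alpha\in[1,k]$ and
$$1\le t\le\frac{k^2}{20\alpha^2(1-\rho^2)} .$$
Suppose that an algorithm satisfies Assumption 2 under every $A$ with $(A-\rho I)^3=0$. Then, for one such $A$,
$$\mathbb P_A\left(\|\widehat A_t-A\|^2\ge\frac{\alpha k}{6000\,tJ^*(A)}\right)\ge0.6 .$$
◇

To interpret this, fix $C_1\ge1$ and an integer $t_b\ge1$. Suppose that, for all these matrices and all $\varepsilon$, an algorithm is $\varepsilon$-accurate with probability at least $1/2$ whenever $t\ge C_1n_x/(\varepsilon^2J^*(A))+t_b$. At $t=2t_b$, its squared error is then at most $6C_1k/(tJ^*(A))$ with probability at least $1/2$. Taking $\alpha=40000\,C_1$ and $k\ge\alpha$, we conclude that
$$t_b\ge \frac{c\,n_x^2}{C_1^2(1-\rho)} .$$

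## III. Finite-time Analysis of the LSE without State Resets

For a time interval $\mathcal I$, define the Gram matrix and the LSE by
$$G(\mathcal I):=\sum_{s\in\mathcal I}x_sx_s^\top,\qquad \widehat A(\mathcal I):=\Big(\sum_{s\in\mathcal I}(x_{s+1}-Bu_s)x_s^\top\Big)G(\mathcal I)^\dagger . \tag{4}$$

For input design we also use a second estimate, whose error is nearly a martingale. Let $m:=\lceil41\log(2n_u)\rceil$. Take consecutive blocks $\mathcal I_0,\dots,\mathcal I_m$ in $\mathcal I$, each of length $\lfloor|\mathcal I|/(m+1)\rfloor$. Set $M_0:=I$ and $M_j:=\big(I-\tfrac19G(\mathcal I_j)G(\mathcal I_0)^\dagger\big)M_{j-1}$, and define
$$\widetilde A(\mathcal I):=\widehat A(\mathcal I_0)M_m+\sum_{j=1}^m\widehat A(\mathcal I_j)(M_{j-1}-M_j). \tag{5}$$
This is an average of block LSEs with matrix weights that sum to $I$.

Let $U_{\rm iso}:=(\bar u/n_u)I$. Let $U^*(A')$ be a measurably chosen maximizer of $J_{A'}$ over $\mathcal U$ if $A'$ is stable, and let it be $U_{\rm iso}$ otherwise.

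> **Algorithm 1: Active learning of $A$ on one trajectory**
>
> Set $U_0=U_{\rm iso}$ and inject $u_0\sim\mathcal N(0,U_0)$. For each epoch $i=0,1,2,\dots$:
>
> 1. Inject fresh independent inputs $u_s\sim\mathcal N(0,U_i)$ for $2^i\le s<2^{i+1}$.
> 2. Let $\mathcal H_i:=\{s:3\cdot2^{i-1}\le s<2^{i+1}\}$ be the second half of the epoch.
> 3. Report $\widehat A_t=\widehat A(\mathcal H_i)$ for $2^{i+1}\le t<2^{i+2}$.
> 4. Set $U_{i+1}=\tfrac12U_{\rm iso}+\tfrac14U^*(\widehat A(\mathcal H_i))+\tfrac14U^*(\widetilde A(\mathcal H_i))$.

The algorithm needs only $B$ and $\bar u$, and it solves $O(\log t)$ SDPs by time $t$. Since $U_i\in\mathcal U$, it satisfies Assumption 2 under every system matrix.

**Assumption 5 (Sub-Gaussianity).** The components of $w_t$ are independent and satisfy $\mathbb E\exp(w_{t,j}^2/K^2)\le2$. ◇

This forces $K\ge1$. In [1] the analogous condition is placed on the whitened vector $Bu_t+w_t$. Both conditions hold in the Gaussian case.

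For stable $A$, let $d\le n_x$ be the degree of its minimal polynomial. Put
$$R(z):=(zI-A)^{-1},\qquad \bar Q:=I+\bar uBB^\top,\qquad \nu:=\frac{2d}{1-\rho(A)} .$$
Let $\mu=\mu(A)$ be the least number such that $R\bar QR^{\mathsf H}\preceq\mu\,\Sigma_A(U_{\rm iso})$ on the unit circle. Appendix III shows that
$$1\le\mu\le\min\{n_u\nu,\ \bar\gamma/J_A(U_{\rm iso})\}, \tag{6}$$
where $\bar\gamma:=(1+\|B\|^2\bar u)(\sum_{k\ge0}\|A^k\|)^2$ is the constant used in [1].

**Theorem 6 (Sample complexity upper bound).** Let $A$ be stable and let Assumption 5 hold. For all $\varepsilon>0$ and $\delta\in(0,1)$, Algorithm 1 satisfies $\mathbb P(\|\widehat A_t-A\|>\varepsilon)\le\delta$ whenever
$$t\ \ge\ \frac{CK^2\ell}{\varepsilon^2J^*(A)}+CK^4\beta, \tag{7}$$
where $C$ is a universal constant and
$$\beta:=\min\left\{\mu\ell,\ \ \frac{\log(2n_u)}{1-\rho(A)}\Big(d\,\ell+n_xn_u\log\frac{2n_x}{\delta}\Big)\right\}. \tag{8}$$
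◇

For Gaussian noise, the first term of (7) matches (3) up to a universal constant. The second entry of (8) does not involve $\|B\|$, $\bar u$ or any norm of $A$. If $n_u\le n_x$, it gives
$$\beta\le \frac{C\,n_x^2\log(2n_x)\log(2n_x/\delta)}{1-\rho(A)} .$$
By Theorem 4, this is optimal in the worst case up to the logarithms. On the family of Theorem 4 we have $d\le3$. There, (6) and the first entry of (8) give the exact order $n_x^2/(1-\rho)$ for fixed $\delta$.

Like [1, Theorem 9], Theorem 6 is a guarantee at the true matrix. For small $\varepsilon$ it holds uniformly on $\mathcal B$, which determines the optimal value of $\tau_A$. The proof is in Appendix IV.

**Corollary 7.** Let $w_t\sim\mathcal N(0,I)$, let $A$ be stable, and let $\delta<1/2$ and $\varepsilon^2\le1/(2592\,n_u\bar\gamma)$. Among the algorithms covered by Theorem 3, the least sample complexity lies between $c\,\ell/(\varepsilon^2J^*(A))$ and $C\ell/(\varepsilon^2J^*(A))$. Algorithm 1 attains the upper bound. ◇

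### A. Proof of Theorem 6

The first ingredient controls the LSE on a window inside an epoch. Put
$$\sigma:=\min\{2\mu,\nu\},\qquad h_*:=n_x\min\{\mu,\nu\log(2n_u)\}.$$
By (8), $\sigma\ell\le3\beta$ and $h_*\le2\beta$. The following result is proved in Appendix III.

**Proposition 8 (LSE performance).** Under the assumptions of Theorem 6, let $2^i\ge Ch_*$, and let $\mathcal I\subseteq\mathcal H_i$ be a fixed interval of length $T\ge CK^4\sigma\ell$. Write $\Sigma:=\Sigma_A(U_i)$. With probability at least $1-\delta$,
$$\tfrac14T\Sigma\preceq G(\mathcal I)\preceq\tfrac94T\Sigma,\qquad \|(\widehat A(\mathcal I)-A)\Sigma^{1/2}\|^2\le\frac{CK^2\ell}{T}. \tag{9}$$
◇

The second ingredient replaces the additive perturbation bound of [1, Proposition 11] by a multiplicative one. It measures the error in weighted norms, so the error may be large in well-excited directions. The proof is in Appendix IV.

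**Proposition 9 (Perturbed Gramians).** Let $A$ be stable and let $\eta:=1/6$. Suppose that $\Delta$ satisfies one of the following conditions:

(a) $\|\Delta R\bar Q^{1/2}\|_\infty\le\eta$;

(b) $\nu\|\Delta\Gamma^{1/2}\|^2\le\eta^2$ and $\|\int FF^{\mathsf H}\|\le\eta^2$, where $F:=\Gamma^{-1/2}R\Delta R\bar Q^{1/2}$.

Then $A+\Delta$ is stable, and $\tfrac12\Sigma_A(U)\preceq\Sigma_{A+\Delta}(U)\preceq2\Sigma_A(U)$ for all $U\in\mathcal U$. In particular, $J_A(U^*(A+\Delta))\ge J^*(A)/4$. ◇

The two entries of (8) are the times at which estimate (4) meets (a) and estimate (5) meets (b). This yields the third ingredient, proved in Appendix V.

**Proposition 10 (Quality of the design).** Under the assumptions of Theorem 6, if $2^i\ge CK^4\beta$, then $J_A(U_{i+1})\ge J^*(A)/16$ with probability at least $1-\delta$. ◇

*Proof of Theorem 6:* Choose $i$ with $2^{i+1}\le t<2^{i+2}$, so that $2^{i-1}>t/8$. Halving $\delta$ at most doubles $\ell$ and $\beta$. For a large enough constant in (7), we may therefore apply Proposition 10 to epoch $i-1$ and Proposition 8 to $\mathcal H_i$, each with $\delta/2$. With probability at least $1-\delta$,
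$$\|\widehat A_t-A\|^2\le\frac{\|(\widehat A_t-A)\Sigma_A(U_i)^{1/2}\|^2}{J_A(U_i)}\le\frac{CK^2\ell}{tJ^*(A)}\le\varepsilon^2. \qquad\blacksquare$$

### B. Extension to Fixed Confidence

For $i\ge2$, let $V_i$ and $V_i'$ be the Gram matrices of the third and fourth quarters of epoch $i$. Call the epoch a *trial* if
$$\varepsilon^2\lambda_{\min}(V_i)\ge C_0K^2(\ell+j_i).$$
Here $j_i$ is one plus the number of earlier trials, and $C_0$ is the constant of Lemma 14. Stop at the end of the first trial with $V_i/9\preceq V_i'\preceq9V_i$. Let $\tau$ be this time, and return the LSE $\widehat A$ of that epoch's fourth quarter. The next result is proved in Appendix VI.

**Theorem 11 (Fixed confidence).** Let Assumption 5 hold.

(a) For every $A$, stable or not, $\mathbb P(\tau<\infty,\ \|\widehat A-A\|>\varepsilon)\le\delta$.

(b) For stable $A$, $\mathbb E\tau\le CK^2\ell/(\varepsilon^2J^*(A))+CK^4\beta$.

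(c) Let the noise be Gaussian, $A$ stable and $\delta\le1/8$. Suppose that, under every $A'\in\mathcal B$, an algorithm satisfies Assumption 2 and returns an $\varepsilon$-accurate estimate at a stopping time $\tau'$ with probability at least $1-\delta$. Then $\sup_{A'\in\mathcal B}\mathbb E_{A'}\tau'\ge c\,\ell/(\varepsilon^2J^*(A))$. ◇

## IV. Example

We compare the two upper bounds on the system simulated in [1], with general dimension $n=n_x$. The matrix $A$ is a Jordan block with eigenvalue $0.8$. After normalizing the noise, $B=10I$ and $\bar u=1$.

The sufficient condition of [1, Theorem 9] requires, among other things,
$$t\ge(1+\|B\|^2\bar u)\,\|\Gamma\|^2(\|\Gamma\|-1)/J^*(A).$$
We have $J^*(A)\le(1+\|B\|^2\bar u)\lambda_{\min}(\Gamma)$, and the left eigenvector of $A$ gives $\lambda_{\min}(\Gamma)\le1/0.36$. That condition therefore needs $t\ge0.36\|\Gamma\|^2(\|\Gamma\|-1)$. The corner entry of $R(1)$ is $5^n$ and $\nu=10n$, so Lemma 13(a) gives $\|\Gamma\|\ge25^n/(10n)$. The requirement thus grows exponentially in $n$, and it exceeds $3\times10^{11}$ already for $n=4$.

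In contrast, $\bar Q=101I$ and Lemma 13(a) give $\mu\le101\nu$. The burn-in of Theorem 6 is therefore $O(n(n+\log(1/\delta)))$.

## V. Conclusion

For small $\varepsilon$, the sample complexity of centered excitation is $(n_x+\log(1/\delta))/(\varepsilon^2J^*(A))$ up to universal constants, and the lower bound holds for every $\varepsilon$. One trajectory suffices to attain this rate, after a burn-in controlled by the dimensions and the spectral radius.

We have not optimized the constants. The worst-case burn-in is determined only up to logarithms. Our lower bound on it uses $n_u=n_x-1$, so its exact order for $n_u\ll n_x$ remains open.

## References

[1] K. Ito and A. Proutiere, "Optimal centered active excitation in linear system identification," arXiv:2604.05518, 2026.

[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

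[3] T. Sarkar and A. Rakhlin, "Near optimal finite time identification of arbitrary linear dynamical systems," *ICML*, 2019.

[4] Y. Jedra and A. Proutiere, "Finite-time identification of stable linear systems: Optimality of the least-squares estimator," *IEEE CDC*, 2020.

[5] Y. Jedra and A. Proutiere, "Finite-time identification of linear systems: Fundamental limits and optimal algorithms," *IEEE Trans. Automat. Control*, vol. 68, 2023.

[6] Y. Zhou and S. Tu, "CLT-optimal parameter error bounds for linear system identification," arXiv:2604.21270, 2026.

[7] A. Wagenmaker and K. Jamieson, "Active learning for identification of linear dynamical systems," *COLT*, 2020.

[8] A. Wagenmaker, M. Simchowitz, and K. Jamieson, "Task-optimal exploration in linear dynamical systems," *ICML*, 2021.

[9] N. Chatzikiriakos, K. Jamieson, and A. Iannelli, "High effort, low gain: Fundamental limits of active learning for linear dynamical systems," *AISTATS*, 2026.

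[10] B. Ninness and H. Hjalmarsson, "Variance error quantifications that are exact for finite-model order," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[11] Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy, "Accurate inference for adaptive linear models," *ICML*, 2018.

[12] P. Rusmevichientong and J. N. Tsitsiklis, "Linearly parameterized bandits," *Math. Oper. Res.*, vol. 35, 2010.

[13] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, 1997.

[14] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[15] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[16] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, vol. 16, 2011.

## Appendix I. Proof of Theorem 3

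Throughout the appendices, $n:=n_x$ and $J^*:=J^*(A)$. In this appendix, $G:=\sum_{s<t}x_sx_s^\top$. The following lemma does not need Gaussian noise.

**Lemma 12 (Dual certificate).** There are $Y,P\succeq0$ with $\operatorname{tr}Y=1$, $P-A^\top PA=Y$ and $\operatorname{tr}P\le J^*$ that have the following property. For every $t\ge1$ and every $A'$ under which Assumption 2 holds,
$$\mathbb E_{A'}\operatorname{tr}\big((P-A'^\top PA')G\big)\le(t-1)J^* . \tag{10}$$
◇

*Proof:* By the minimax theorem, some $Y\succeq0$ of trace one satisfies $J^*=\max_{U\in\mathcal U}\operatorname{tr}(Y\Sigma_A(U))$. With $P:=\sum_k(A^k)^\top YA^k$, this reads $J^*=\operatorname{tr}P+\bar u\|B^\top PB\|$. Centering removes the cross terms in (1), so
$$\mathbb E_{A'}[x_{s+1}^\top Px_{s+1}]\le\mathbb E_{A'}[x_s^\top A'^\top PA'x_s]+J^* .$$
Sum over $0\le s\le t-2$, and use $x_0=0$ and $P\succeq0$. ∎

Now let $t=\tau_A$ and $X:=(t-1)\varepsilon^2J^*$. For the laws of the data up to time $t$, the chain rule gives
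$$\mathrm{KL}(\mathbb P_{A'}\|\mathbb P_{A''})=\tfrac12\mathbb E_{A'}\operatorname{tr}\big((A'-A'')G(A'-A'')^\top\big). \tag{11}$$
For any laws $\mathsf P,\mathsf Q$ and any event $\mathcal E$, data processing gives
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\ge\mathsf P(\mathcal E)\log(1/\mathsf Q(\mathcal E))-\log2 . \tag{12}$$

**Step 1: $t-1\ge n$.** Suppose that $t\le n$. Draw $A'=A+2\varepsilon O$ with $O$ Haar distributed on the orthogonal group. Given the data, choose a unit vector $v$ orthogonal to $x_1,\dots,x_{t-1}$. The map $O\mapsto O(I-2vv^\top)$ preserves the prior and the likelihood, and it moves $A'$ by $4\varepsilon$. The posterior probability of $\|\widehat A_t-A'\|\le\varepsilon$ is therefore at most $1/2$. This contradicts $\delta<1/2$.

**Step 2: the confidence term.** For a unit vector $v$, let $A_\pm:=A\pm3\varepsilon vv^\top$. The events that $\widehat A_t$ is within $\varepsilon$ of $A$, of $A_+$ and of $A_-$ are disjoint. Hence, for one choice $A'\in\{A_+,A_-\}$, the event for $A'$ has probability at most $\delta/2$ under $A$ and at least $1-\delta$ under $A'$.

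The Bretagnolle–Huber and Pinsker inequalities give
$$\mathrm{KL}(\mathbb P_A\|\mathbb P_{A'})\ge\max\{\log(1/(3\delta)),1/8\}\ge\tfrac1{10}\log(1/\delta).$$
By (11), the left side equals $\frac92\varepsilon^2\mathbb E_A[v^\top Gv]$. Average over the eigenvectors of $Y$, weighted by its eigenvalues, and apply (10) with $A'=A$. This yields
$$X\ge\log(1/\delta)/45. \tag{13}$$

It remains to show that $X\ge n/5184$, because $5184+45\le5300$. If $n<64$, this follows from (13). If $\varepsilon^2J^*>1/32$, it follows from Step 1. So assume that $n\ge64$ and $\varepsilon^2J^*\le1/32$, and put $k:=\lfloor n/8\rfloor\ge n/9$.

**Step 3: dissipative alternatives.** Let $\Pi$ be the projection onto the span of eigenvectors of $P$ for its $4k$ smallest eigenvalues. These eigenvalues are at most $p:=2J^*/n$. Take a singular value decomposition
$$M:=\Pi PA=\sum_{j=1}^{4k}s_ja_jb_j^\top,\qquad s_1\ge\dots\ge s_{4k}\ge0,$$
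in which $(a_j)$ is an orthonormal basis of the range of $\Pi$. Define
$$\bar M:=\sum_j\min\{s_j,s_{2k}\}\,a_jb_j^\top,\qquad q:=\max\Big\{p,\frac{s_{2k}}{4\varepsilon}\Big\},\qquad Y_0:=Y+\frac{\bar M^\top\bar M}{q}.$$
Let $y_1\ge\dots\ge y_n$ be the eigenvalues of $Y_0$, with orthonormal eigenvectors $v_i$. Let $r$ be the number of indices $i\le k$ with $y_i\ge8q\varepsilon^2$. We claim that
$$\sum_{i\le r}y_i\ge k/n. \tag{14}$$
If $r=k$, this follows from $\operatorname{tr}Y_0\ge1$. If $q=s_{2k}/(4\varepsilon)$, then $\bar M^\top\bar M/q$ has $2k$ eigenvalues equal to $16q\varepsilon^2$, so $r=k$. In the remaining case, $r<k$ and $q=p$. Then $y_i<8p\varepsilon^2\le1/(2n)$ for all $i>r$, so the sum in (14) is at least $1/2$.

Let $\mathcal S:=\operatorname{span}(a_{2k+1},\dots,a_{4k})$. For mutually orthogonal $\theta_1,\dots,\theta_r\in\mathcal S$ of length $2\varepsilon$, set
$$E:=\sum_{i\le r}\theta_iv_i^\top,\qquad\Delta:=E-\bar M/q,\qquad A_\theta:=A+\Delta .$$
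Then $\|\Delta\|\le2\varepsilon+4\varepsilon$, so $A_\theta\in\mathcal B$.

Since $\Delta=\Pi\Delta$, we have $\Delta^\top PA=\Delta^\top M$ and $\Delta^\top P\Delta\preceq q\Delta^\top\Delta$. The range of $M-\bar M$ is orthogonal to $\mathcal S$, so $(M-\bar M)^\top E=0$. Also $M^\top\bar M=\bar M^\top M\succeq\bar M^\top\bar M$. Therefore
$$\begin{aligned}P-A_\theta^\top PA_\theta&\succeq Y-M^\top\Delta-\Delta^\top M-q\Delta^\top\Delta\\&=Y+(2M^\top\bar M-\bar M^\top\bar M)/q-qE^\top E\\&\succeq Y_0-4q\varepsilon^2\sum_{i\le r}v_iv_i^\top\ \succeq\ \tfrac12\sum_{i\le r}y_iv_iv_i^\top .\end{aligned} \tag{15}$$

**Step 4: the information needed for each column.** Draw the frame $(\theta_1,\dots,\theta_r)$ from the rotation-invariant distribution in $\mathcal S$. Let $\mathsf P$ be the joint law of the frame and of data generated by $A_\theta$. Fix $i\le r$, and define $\mathsf Q$ in the same way with data generated by $A_\theta-\theta_iv_i^\top$. Consider the event
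$$\mathcal E:=\{\|(\widehat A_t-A+\bar M/q)v_i-\theta_i\|\le\varepsilon\}.$$
Local stability gives $\mathsf P(\mathcal E)\ge1/2$.

Under $\mathsf Q$, condition on the data and on the other $\theta_j$. Then $\theta_i$ is uniform on the sphere of radius $2\varepsilon$ in a subspace of dimension $2k-r+1>k$. A ball of radius $\varepsilon$ meets this sphere inside a cap of angular radius $\pi/6$. In dimension $D$, a cap of angular radius $\varphi\le\pi/2$ has measure at most $e^{-D\cos^2\varphi/2}$ [13, Lemma 2.2]. Hence $\mathsf Q(\mathcal E)\le e^{-3k/8}$.

By (11), (12) and $k\ge8$,
$$2\varepsilon^2\,\mathbb E_{\mathsf P}[v_i^\top Gv_i]\ge3k/16-\log2\ge k/16 .$$
Finally, average (10) over the frame and use (14) and (15):
$$X\ge\frac12\cdot\frac kn\cdot\frac k{32}\ge\frac n{5184}. \qquad\blacksquare$$

## Appendix II. Proof of Theorem 4

Write the state as $(p,q,y)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$. For $b,\theta\in\mathbb R^k$, consider
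$$\begin{aligned}p_{s+1}&=\rho p_s+u_s^p+w_s^p,\\ y_{s+1}&=\rho y_s+b^\top p_s+w_s^y,\\ q_{s+1}&=\rho q_s+\theta y_s+u_s^q+w_s^q .\end{aligned}$$
The system matrix satisfies $(A-\rho I)^3=0$. Put $g:=1/(1-\rho^2)$, $h:=1/(\bar ug^2)$ and $\kappa:=\alpha h/k\le h$. Draw $b\sim\mathcal N(0,\kappa I)$ and $\theta\sim\mathcal N(0,I)$ independently. By Chebyshev's inequality, $\mathbb P(\chi_k^2<k/2)\le8/k\le0.1$.

**Step 1: $J^*$ is large.** Let $e:=(b/\|b\|,0)\in\mathbb R^{2k}$ and $U:=\frac12(\bar uee^\top+U_{\rm iso})$. Let $v$ be a unit vector with $y$-component $v_y$. If $v_y^2\le1/2$, then $v^\top\Sigma_A(U)v\ge\bar u/(8k)\ge\alpha g/8$.

Otherwise, write $v^\top R(z)Be=\sum_{j=0}^2c_j(z-\rho)^{-j-1}$, where $c_1=v_y\|b\|$. With $\psi:=(1-\rho z)/(z-\rho)$ we have $(z-\rho)^{-1}=g(\psi+\rho)$. The functions $\psi^j/(z-\rho)$ are orthogonal on the circle, each with squared norm $g$. Keeping the terms $j=1,2$ and applying Cauchy–Schwarz,
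$$\int|v^\top RBe|^2\ge g\big[(gc_1+2\rho g^2c_2)^2+(g^2c_2)^2\big]\ge g^3c_1^2/5 .$$
Thus $v^\top\Sigma_A(U)v\ge\bar ug^3\|b\|^2/20$. With probability at least $0.9$ we have $\|b\|^2\ge k\kappa/2$, and then $J^*\ge\alpha g/40$.

**Step 2: $b$ is learned slowly.** The likelihood factorizes, so $b$ and $\theta$ are independent Gaussian vectors given $\mathcal F_s$. Their covariances are
$$\Lambda_s:=\Big(\kappa^{-1}I+\sum_{j<s}p_jp_j^\top\Big)^{-1}\qquad\text{and}\qquad\Big(1+\sum_{j<s}y_j^2\Big)^{-1}I .$$
Let $\bar b_s:=\mathbb E[b\mid\mathcal F_s]$. Assumption 2 gives $\mathbb E\|p_j\|^2\le g(\bar u+k)\le2g\bar u$. Since $\Lambda_t\succeq\kappa I-\kappa^2\sum_{j<t}p_jp_j^\top$,
$$\mathbb E\|\bar b_t\|^2=\mathbb E\operatorname{tr}(\kappa I-\Lambda_t)\le2\kappa^2g\bar ut .$$
Let $\zeta:=\inf\{s:\|\bar b_s\|^2>h\}$. Doob's inequality gives $\mathbb P(\zeta\le t)\le2\alpha^2t/(k^2g)\le0.1$.

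**Step 3: $y$ stays weakly excited.** Define
$$y_s':=\sum_{j=0}^{s-1}\rho^jw^y_{s-1-j}+\sum_{j=1}^{s-1}j\rho^{j-1}\,b^\top\big(u^p_{s-1-j}\mathbf 1_{\{s-1-j<\zeta\}}+w^p_{s-1-j}\big).$$
On $\{\zeta>t\}$ we have $y_s'=y_s$ for $s\le t$. The summands are orthogonal in $L^2$, because the inputs are centered under every $(b,\theta)$ and $\zeta$ is a stopping time.

Given $\mathcal F_j$, the input $u_j$ is independent of $b$. Hence
$$\mathbb E[(b^\top u_j^p)^2\mathbf 1_{\{j<\zeta\}}]\le(h+\kappa)\bar u\le2/g^2 .$$
Also $\mathbb E(b^\top w_j^p)^2=k\kappa\le1/g^2$ and $\sum_{j\ge1}j^2\rho^{2j-2}\le2g^3$. It follows that $\mathbb E(y_s')^2\le7g$. By Markov's inequality and Step 2, $\sum_{s<t}y_s^2\le70tg$ with probability at least $0.8$.

**Step 4: conclusion.** On this event, the posterior covariance of $\theta$ is at least $I/(71tg)$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Since $\theta$ is a block of $A$, we get $\|\widehat A_t-A\|^2\ge k/(142tg)$ with conditional probability at least $0.9$.

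Together with Step 1, this gives $\|\widehat A_t-A\|^2J^*\ge\alpha k/(5680t)$ with probability at least $0.6$ under the prior. The same bound therefore holds for some fixed $(b,\theta)$. ∎

## Appendix III. Proof of Proposition 8

Write $\Sigma_{\rm iso}:=\Sigma_A(U_{\rm iso})$, $\bar\Sigma:=\Sigma_A(\bar uI)$ and $N:=2n/(1-\rho(A))$. For $\Sigma=\Sigma_A(U_i)$, the bounds $U_{\rm iso}/2\preceq U_i\preceq\bar uI$ give
$$\Gamma\preceq\Sigma\preceq\bar\Sigma\preceq n_u\Sigma_{\rm iso}\preceq2n_u\Sigma . \tag{16}$$

**Lemma 13 (Frequency-domain bounds).** Let $A$ be stable, let $Q\succ0$, and let $S:=\sum_kA^kQ(A^k)^\top=\int RQR^{\mathsf H}$.

(a) Suppose that the entries of $F$ are strictly proper rational functions with a common denominator of degree $k$, whose zeros have modulus at most $\rho(A)$. Then $FF^{\mathsf H}\preceq\frac{2k}{1-\rho(A)}\int FF^{\mathsf H}$ on the circle. In particular, $RQR^{\mathsf H}\preceq\nu S$.

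(b) On the circle, $\operatorname{tr}(S^{-1}RQR^{\mathsf H})\le N$.

(c) If $RQR^{\mathsf H}\preceq W$ on the circle, then for every $x\in\mathbb R^n$,
$$\sum_{k\ge0}A^kxx^\top(A^k)^\top\preceq(x^\top S^{-1}x)W,\qquad\sum_{k\ge0}A^kS(A^k)^\top\preceq nW .$$
◇

*Proof:* (a) Let $\lambda_1,\dots,\lambda_k$ be the zeros. The Takenaka–Malmquist functions
$$\psi_j(z):=\frac{\sqrt{1-|\lambda_j|^2}}{z-\lambda_j}\prod_{l<j}\frac{1-\bar\lambda_lz}{z-\lambda_l}$$
form an orthonormal basis of the scalar functions in question. On the circle, $|\psi_j|^2\le2/(1-\rho(A))$. For $v\in\mathbb C^n$, expand each entry of $v^{\mathsf H}F$ in this basis and apply Cauchy–Schwarz. For $F=RQ^{1/2}$, the minimal polynomial of $A$ is a common denominator.

(b) From $Q=S-ASA^\top$ and $RA=zR-I$ we obtain $RQR^{\mathsf H}=zRS+\bar zSR^{\mathsf H}-S$. The trace therefore equals $\sum_\lambda\operatorname{Re}\frac{z+\lambda}{z-\lambda}$, summed over the $n$ eigenvalues of $A$. Each term is at most $2/(1-\rho(A))$.

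(c) Drive $\xi_{k+1}=A\xi_k+Q^{1/2}e_k$ from rest at time $-\infty$. Take $e_{-1-j}=Q^{1/2}(A^j)^\top S^{-1}x$ for $j\ge0$, and $e_k=0$ for $k\ge0$. The input energy is $x^\top S^{-1}x$, and $\xi_k=A^kx$ for $k\ge0$. Parseval's identity, applied to the output $v^\top\xi_k$, gives the first bound. Summing it over the columns of $S^{1/2}$ gives the second. ∎

We can now verify (6). Part (a) and (16) give $\mu\le n_u\nu$. The bound $\|R\bar Q^{1/2}\|_\infty^2\le\bar\gamma$ gives $\mu\le\bar\gamma/J_A(U_{\rm iso})$. Integrating over the circle gives $\mu\ge1$.

**Lemma 14 (Self-normalized bound).** Let Assumption 5 hold and let $A$ be arbitrary. Let $\mathcal I$ be a fixed interval starting at time $a$, and let $V\succ0$ be $\mathcal F_a$-measurable. There is a universal $C_0\ge1$ such that the event
$$V/9\preceq G(\mathcal I)\preceq9V\quad\text{and}\quad\|(\widehat A(\mathcal I)-A)V^{1/2}\|^2>C_0K^2\ell$$
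has probability at most $\delta$ given $\mathcal F_a$. ◇

*Proof:* Let $G:=G(\mathcal I)$ and $Z:=\sum_{s\in\mathcal I}w_sx_s^\top$. For a unit vector $e$, [14, Theorem 1] gives, with conditional probability at least $1-\delta'$,
$$\|e^\top Z(G+V)^{-1/2}\|^2\le CK^2\log\big(\det(I+V^{-1}G)^{1/2}/\delta'\big).$$
Apply this on a $1/2$-net of at most $5^n$ points, with $\delta'=5^{-n}\delta$. If $V/9\preceq G\preceq9V$, the determinant is at most $10^n$ and $\|(G+V)^{1/2}G^{-1}V^{1/2}\|^2\le90$. Since then $\widehat A(\mathcal I)-A=ZG^{-1}$, the claim follows. ∎

*Proof of Proposition 8:* Let $a:=2^i$ and $Q:=I+BU_iB^\top$. The definition of $\mu$, (16) and Lemma 13(a) give
$$RQR^{\mathsf H}\preceq\sigma\Sigma . \tag{17}$$
Write $\mathcal I=\{a+k:h\le k<h+T\}$, where $h\ge a/2$. Decompose $x_{a+k}=A^kx_a+\tilde x_k$.

**Step 1: the inherited state.** We first show that
$$A^h\bar\Sigma(A^h)^\top\preceq\Sigma_{\rm iso}. \tag{18}$$
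The matrices $A^k\bar\Sigma(A^k)^\top$ decrease in $k$. Lemma 13(c) therefore bounds the $k$-th one by both $(n\mu/k)\Sigma_{\rm iso}$ and $(n\nu/k)\bar\Sigma$. The first bound gives (18) if $h\ge n\mu$. The second gives a factor $1/2$ for every $\lceil2n\nu\rceil$ steps, so by (16) it gives (18) if $h\ge\lceil2n\nu\rceil\lceil\log_2n_u\rceil$. One of these conditions holds because $a\ge Ch_*$.

Every design satisfies $U_j\preceq\bar uI$. Successive conditioning thus gives $\mathbb E\exp(v^\top x_a)\le\exp(CK^2v^\top\bar\Sigma v)$ for all $v$. By a Chernoff bound on a $1/2$-net, $x_a^\top\bar\Sigma^{-1}x_a\le CK^2\ell$ with probability at least $1-\delta/3$. On this event, (16) and (18) give $\|\Sigma^{-1/2}A^hx_a\|^2\le CK^2\ell$. By (17) and Lemma 13(c),
$$\sum_{k\ge h}A^kx_ax_a^\top(A^k)^\top\preceq CK^2\ell\sigma\Sigma\preceq T\Sigma/25 . \tag{19}$$

**Step 2: the forced response.** Condition on $\mathcal F_a$, and fix $v$ with $v^\top\Sigma v=1$. Then $(v^\top\tilde x_k)_{h\le k<h+T}=H\xi$ for a fixed matrix $H$. Here $\xi$ collects the noise components and the standard Gaussian variables that generate the inputs. Parseval's identity and (17) give $\|H\|^2\le\sigma$. Since $\tilde x_k$ has covariance $\Sigma-A^k\Sigma(A^k)^\top$, Lemma 13(c) gives $T-n\sigma\le\|H\|_{\rm F}^2\le T$.

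The Hanson–Wright inequality [15] states that
$$\mathbb P\big(\big|\|H\xi\|^2-\|H\|_{\rm F}^2\big|>r\big)\le2\exp\Big(-c\min\Big\{\frac{r^2}{K^4\|H\|^2\|H\|_{\rm F}^2},\frac r{K^2\|H\|^2}\Big\}\Big).$$
Take $r=T/8$, and note that $n\sigma\le T/8$. A union bound over a $1/4$-net gives
$$\tfrac12T\Sigma\preceq\sum_{k=h}^{h+T-1}\tilde x_k\tilde x_k^\top\preceq\tfrac32T\Sigma,$$
except with probability $2\cdot9^ne^{-cT/(K^4\sigma)}\le\delta/3$.

Combine this with (19) by the triangle inequality. Since $\sqrt{1/2}-1/5>1/2$ and $\sqrt{3/2}+1/5<3/2$, the first part of (9) follows. Lemma 14, with $V=T\Sigma$ and $\delta/3$, gives the second part. ∎

## Appendix IV. Proof of Proposition 9 and Corollary 7

*Proof of Proposition 9:* Let $F$ be as in (b). Each of the two conditions implies
$$\|\Delta R\|_\infty\le\eta,\qquad \int FF^{\mathsf H}\preceq\eta^2I,\qquad\|\Delta R\Delta R\bar Q^{1/2}\|_\infty\le\eta. \tag{20}$$
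Under (a), this follows from $\bar Q\succeq I$ and $\int RR^{\mathsf H}=\Gamma$. Under (b), the first bound follows from $RR^{\mathsf H}\preceq\nu\Gamma$. For the third, $F$ has a common denominator of degree $2d$, so Lemma 13(a) gives $\|F\|_\infty^2\le2\nu\eta^2$. Hence $\|\Delta\Gamma^{1/2}F\|_\infty\le\sqrt2\eta^2\le\eta$.

By the maximum principle, $\|\Delta R(z)\|<1$ for all $|z|\ge1$. So $zI-A-\Delta=(I-\Delta R)(zI-A)$ is invertible there, and $A+\Delta$ is stable. Its resolvent $R'$ satisfies
$$R'=R+R'\Delta R=R+R\Delta R+R'\Delta R\Delta R. \tag{21}$$

Fix $v\in\mathbb R^n$ and $U\in\mathcal U$, and let $Q:=I+BUB^\top$. Let $f$ and $f'$ be the $L^2$ norms of $v^\top RQ^{1/2}$ and $v^\top R'Q^{1/2}$. Then $f^2=v^\top\Sigma_A(U)v$ and $f'^2=v^\top\Sigma_{A+\Delta}(U)v$. Since $I\preceq Q\preceq\bar Q$, (20) and (21) give $|f'-f|\le\eta f+\eta f'$. Thus $5f/7\le f'\le7f/5$, which proves the matrix inequalities. Finally,
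$$J_A(U^*(A+\Delta))\ge\tfrac12J^*(A+\Delta)\ge\tfrac14J^*(A).\qquad\blacksquare$$

*Proof of Corollary 7:* Every $A'=A+\Delta\in\mathcal B$ satisfies $\|\Delta R\bar Q^{1/2}\|_\infty^2\le72\varepsilon^2\bar\gamma\le1/36$. By Proposition 9, $A'$ is stable and $J^*(A')\ge J^*/2$.

The first identity in (21) gives $\|v^{\mathsf H}R'\bar Q^{1/2}\|\le\frac65\|v^{\mathsf H}R\bar Q^{1/2}\|$ on the circle. Together with $\Sigma_{\rm iso}\preceq2\Sigma_{A'}(U_{\rm iso})$, this gives $\mu(A')\le3\mu(A)$. By (6) and $J^*\le n_uJ_A(U_{\rm iso})$, we have $\mu(A)\le n_u\bar\gamma/J^*\le1/(\varepsilon^2J^*)$. Theorem 6, applied to each $A'$, now gives $\tau_A\le C\ell/(\varepsilon^2J^*)$. Theorem 3 gives the lower bound. ∎

## Appendix V. Proof of Proposition 10

The function $J_A$ is concave and nonnegative on $\mathcal U$. It therefore suffices to show that the error of one of the two estimates satisfies a condition of Proposition 9. Let $\Sigma:=\Sigma_A(U_i)$.

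Suppose first that $\beta=\mu\ell$, and let $\Delta:=\widehat A(\mathcal H_i)-A$. By Proposition 8 and (16), with probability at least $1-\delta$,
$$\|\Delta R\bar Q^{1/2}\|_\infty^2\le2\mu\|\Delta\Sigma^{1/2}\|^2\le CK^2\mu\ell/2^i\le\eta^2 .$$
This is condition (a).

Now suppose that $\beta$ is the second entry of (8), and let $\Delta:=\widetilde A(\mathcal H_i)-A$. Let $T$ be the block length, and put $\ell':=\ell+\log(2m+2)$. We have $m+1\le C\log(2n_u)$ and $\nu\log(2m+2)\le Cn_uN$. Hence
$$T\ge C_2K^4\big(\nu\ell'+n_uN\log(2n/\delta)\big), \tag{22}$$
where $C_2$ can be made as large as needed by increasing the constant in the proposition. Let $\mathcal E$ be the event that (9), with $\ell'$ in place of $\ell$, holds on all $m+1$ blocks. By Proposition 8, $\mathbb P(\mathcal E)\ge1-\delta/2$.

**Step 1: decomposition of the error.** Write $G_j:=G(\mathcal I_j)$, $\Delta_j:=\widehat A(\mathcal I_j)-A$ and $V:=9G_0$. On $\mathcal E$,
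$$V/81\preceq G_j\preceq V,\qquad \tfrac94T\Sigma\preceq V\preceq\tfrac{81}4T\Sigma .$$
So $\|V^{-1/2}M_jV^{1/2}\|\le(80/81)^j$, and therefore $\|\Sigma^{-1/2}M_j\Sigma^{1/2}\|\le3(80/81)^j$. By (5), $\Delta\Sigma^{1/2}=D'+D$, where
$$D':=\Delta_0M_m\Sigma^{1/2},\qquad D:=\sum_{j=1}^m\Delta_j(M_{j-1}-M_j)\Sigma^{1/2}.$$
Since $(80/81)^{2m}\le1/n_u$, on $\mathcal E$ we have
$$\|D'\|^2\le\frac{CK^2\ell'}{n_uT},\qquad\|D\|^2\le\frac{CK^2\ell'}T. \tag{23}$$
Together with (22) and $\Gamma\preceq\Sigma$, this proves the first half of condition (b).

For $s\in\mathcal I_j$ with $j\ge1$, define $\phi_s:=\Sigma^{1/2}M_{j-1}^\top V^\dagger x_s$. This vector is $\mathcal F_s$-measurable. On $\mathcal E$ we have $M_{j-1}-M_j=G_jV^{-1}M_{j-1}$, so
$$D=\sum_sw_s\phi_s^\top,\qquad\sum_s\phi_s\phi_s^\top\preceq\sum_{j=1}^m\Sigma^{1/2}M_{j-1}^\top V^{-1}M_{j-1}\Sigma^{1/2}\preceq\frac CTI. \tag{24}$$

**Step 2: a variance computation.** Condition on $\mathcal F_{2^i}$, which fixes $\Sigma$. Put $L:=\Gamma^{-1/2}R$ and $W:=\Sigma^{-1/2}R\bar Q^{1/2}$. By Lemma 13 and (16), on the circle,
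$$\int LL^{\mathsf H}=I,\quad\|L\|_{\rm F}^2\le N,\quad\int WW^{\mathsf H}\preceq2n_uI,\quad\|W\|_{\rm F}^2\le2n_uN,\quad\|W\|^2\le2n_u\nu .$$
For $Z\in\mathbb R^{n\times n}$, define the operator $\mathcal T_Z:f\mapsto\int LZWf$ from square-integrable $\mathbb C^n$-valued functions to $\mathbb C^n$. The second half of condition (b) says that $\|\mathcal T_{D+D'}\|\le\eta$. On $\mathcal E$, (22) and (23) give
$$\|\mathcal T_{D'}\|^2\le2n_u\nu\|D'\|^2\le\eta^2/4 .$$

Let $\mathcal T_{ab}:=\mathcal T_{e_ae_b^\top}$, where $(e_a)$ is the standard basis. Then
$$\sum_{a,b}\mathcal T_{ab}\mathcal T_{ab}^{\mathsf H}=\int\|W\|_{\rm F}^2\,LL^{\mathsf H}\preceq2n_uN\,I . \tag{25}$$
For every $f$ we also have
$$\sum_{a,b}\|\mathcal T_{ab}f\|^2=\sum_{a',a}\Big\|\int W\,(L_{a'a}f)\Big\|^2\le2n_u\int\|L\|_{\rm F}^2\|f\|^2\le2n_uN\int\|f\|^2 . \tag{26}$$
The ranges of all the adjoints $\mathcal T_{ab}^{\mathsf H}$ span a space of dimension at most $n^3$. Restricting to this space, we regard $\mathcal T_Z$ as a matrix. Its Hermitian dilation
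$$H(Z):=\begin{bmatrix}0&\mathcal T_Z\\ \mathcal T_Z^{\mathsf H}&0\end{bmatrix}$$
has size at most $2n^3$ and largest eigenvalue $\|\mathcal T_Z\|$. By (25) and (26), $\sum_{a,b}H(e_ae_b^\top)^2\preceq2n_uN\,I$.

**Step 3: the martingale term.** We use the following case of [16, Theorem 2.3]. Let $X_l$ be adapted and $V_l$ predictable Hermitian matrices of size $p$, with $\log\mathbb E_{l-1}e^{\theta X_l}\preceq\theta^2V_l$ for all $\theta>0$. Then, for $r,v>0$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_lX_l\big)\ge r,\ \lambda_{\max}\big(\sum_lV_l\big)\le v\Big)\le p\,e^{-r^2/(4v)} .$$
Reveal the components $w_{s,a}$ one at a time, and take $X_{s,a}:=w_{s,a}H(e_a\phi_s^\top)$. By Assumption 5 and diagonalization, the hypothesis holds with $V_{s,a}:=CK^2H(e_a\phi_s^\top)^2$.

The map $\phi\phi^\top\mapsto\sum_aH(e_a\phi^\top)^2$ extends to a positive linear map on symmetric matrices. So on $\mathcal E$, (24) and Step 2 give $\sum X_{s,a}=H(D)$ and $\sum V_{s,a}\preceq(CK^2n_uN/T)I$. By (22),
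$$\mathbb P(\mathcal E,\ \|\mathcal T_D\|\ge\eta/2)\le2n^3\exp\Big(-\frac{cT}{K^2n_uN}\Big)\le\frac\delta2 .$$
Thus condition (b) holds with probability at least $1-\delta$. ∎

## Appendix VI. Proof of Theorem 11

(a) The matrix $V_i$, the index $j_i$ and the event that epoch $i$ is a trial are all known when its fourth quarter starts. By Lemma 14 with $\delta e^{-j_i}$, a trial returns an inaccurate estimate with conditional probability at most $\delta e^{-j_i}$. Different trials have different indices. The total error probability is therefore at most $\delta\sum_{j\ge1}e^{-j}<\delta$.

(b) Put $t_1:=K^2\ell/(\varepsilon^2J^*)$ and $t_2:=t_1+K^4\beta$. By Lemma 12 with $A'=A$,
$$\mathbb E\lambda_{\min}(V_i)\le\mathbb E\operatorname{tr}(YV_i)\le2^{i+1}J^* .$$
So epoch $i$ is a trial with probability at most $2^{i+1}/t_1$.

Fix $i$ such that $r:=2^i/t_2$ exceeds a large universal constant. Except with probability $4/r^2$, no epoch of length at most $t_1/r^2$ is a trial. In that case $j_i\le1+\log_2(r^3t_2/t_1)$, and hence
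$$C_0K^2(\ell+j_i)/\varepsilon^2\le C_0J^*t_1(1+j_i)\le3C_0J^*t_2(1+\log_2r). \tag{27}$$

Replacing $\delta$ by $r^{-2}$ multiplies $\beta$ by at most $1+3\log r$. We may therefore apply Proposition 10 to epoch $i-1$, and Proposition 8 to the last two quarters of epoch $i$, each with confidence parameter $r^{-2}$. Except with probability $3/r^2$, they give
$$V_i/9\preceq V_i'\preceq9V_i,\qquad\lambda_{\min}(V_i)\ge rt_2J^*/256 .$$
The last quantity exceeds (27). Thus $\mathbb P(\tau>2^{i+1})\le7t_2^2/4^i$ whenever $2^i\ge Ct_2$. Multiplying by $2^{i+1}$ and summing over these $i$ gives $\mathbb E\tau\le Ct_2$.

(c) We may assume that the supremum $\bar\tau$ is finite, and that the inputs are zero after stopping. Let $t:=\lfloor4\bar\tau\rfloor$. By Markov's inequality, the algorithm truncated at time $t$ is $(\varepsilon,3/8)$-locally stable. Theorem 3 gives $t\ge cn/(\varepsilon^2J^*)$.

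Next, consider the event that the algorithm stops by time $t$ and returns an estimate within $\varepsilon$ of $A$. It has probability at least $5/8$ under $A$. For every unit vector $v$, it has probability at most $\delta$ under $A+3\varepsilon vv^\top$. By (11), (12) and $\delta\le1/8$,
$$\tfrac92\varepsilon^2\,\mathbb E_A\sum_{s<t}(v^\top x_s)^2\ge\tfrac58\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).$$
Lemma 12 then gives $t\ge\log(1/\delta)/(18\varepsilon^2J^*)$. The two bounds on $t$ prove the claim. ∎
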